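# Peeling Costs One Dimension: The Changes That QuantTree Histograms Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract**

QuantTree builds a histogram by peeling one bin at a time off the input space with an axis-aligned cut. Its false positive rate is known exactly. We ask which changes such a histogram can detect. We first show that it has blind spots: for every stationary density in dimension $d\ge2$, some nearly singular change leaves all $K$ bin probabilities exactly as they were, except with probability exponentially small in $K$. Cutting in uniformly random directions removes the blind spots and keeps the thresholds. We then determine the limits of peeling itself. Random directions give bins of typical diameter $K^{-1/(d+1)}$, and no sequence of hyperplane cuts does better. For $d\ge3$, ample training data and batches of $\nu$ samples, the best detection rate for $s$-Hölder changes ($0<s<1$), over all cutting directions, numbers of bins and symmetric statistics, is $\nu^{-2s/(4s+d+1)}$. This is the classical minimax rate of dimension $d+1$.

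## 1. Introduction

A histogram used for change detection must yield thresholds that control the False Positive Rate (FPR), and its bin probabilities must move when the distribution changes. QuantTree (Boracchi et al., 2018) meets the first requirement for every density. It was proposed as a general-purpose detector, but its partition is unusual. Each cut produces a bin that is never split again, so the space is consumed from the outside inwards. We study what this does to the second requirement.

The null theory of such partitions goes back to statistically equivalent blocks (Tukey, 1947; Fraser, 1953). It now covers sequential monitoring (Frittoli et al., 2023), curved bins (Stucchi et al., 2023) and optimal assignment cells (Xu, 2026). Much less is known about power. Anderson (1966) asked how the cuts should be chosen for a given class of alternatives; see Holcombe (2025) for a review. Consistency theorems for data-driven histograms assume that the bins shrink (Lugosi & Nobel, 1996), and recent results on cell shapes concern trees that keep splitting their cells (Bettinger et al., 2026). Without restrictions on the test, the detection rate for Hölder changes is $\nu^{-2s/(4s+d)}$ (Ingster, 1987; Balakrishnan & Wasserman, 2019). We know of no earlier result on the blind spots, resolution or detection rate of histograms built by peeling.

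Our main contribution is to determine all three. We show that *i*) QuantTree asymptotically sees one coordinate of each sample and misses some nearly singular changes entirely, *ii*) random directions attain the best resolution that peeling allows, and *iii*) even the best peeling pays for exactly one extra dimension in the detection rate.

The results are stated in Section 3 and proved in Section 4. The limit object behind *i*) is a finite-direction analogue of the Gauss transport of Bogachev & Kolesnikov (2009), and is related to fluid limits of random serial dictatorship (Che & Kojima, 2010). For *ii*) we use mean width as a budget that every cut spends. Exhausting a convex set by small slices is the idea of dentability (Rieffel, 1967), and comparing a cap with the directions that expose it is familiar from polytope approximation (Bárány & Larman, 1988; Arya et al., 2012). For *iii*) we combine this geometry with Ingster's random bumps, as in testing through quantizers (Acharya et al., 2020), and with random relabelling of the bins (Valiant, 2011; Han & Niles-Weed, 2024).

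## 2. Problem Formulation

Let $d\ge2$. A training set $TR$ contains $N$ independent samples from a density $\phi_0$ on $\mathbb R^d$. After a change, the density is $\phi_1$. We write $P_0,P_1$ for the two laws and $|S|$ for volume.

**Peelings:** unit vectors $\theta_1,\dots,\theta_K$ and levels $z_1,\dots,z_{K-1}$, with $K\ge2$ and $z_K=-\infty$, define a *peeling* $\{S_k\}$. A point $x$ belongs to $S_k$ when $k$ is the first index with $\langle\theta_k,x\rangle\ge z_k$. We call $\theta_k$ the direction of $S_k$, and set $p_k=P_0(S_k)$ and $q_k=P_1(S_k)$.

**Calibration:** we take $N=KL-1$, with $L\ge1$ an integer. A random partition is *calibrated* if $(p_1,\dots,p_K)$ is Dirichlet$(L,\dots,L)$. Standard Beta moments then give, for every $m\ge1$,

$$\mathbb E\,p_k^m\le \frac{C_m}{K^m},\qquad \mathbb E\Big(p_k-\frac1K\Big)^2\le\frac1{K^2L},\qquad \mathbb E\Big(p_k-\frac1K\Big)^4\le\frac{C}{K^4L^2}.\tag{1}$$

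**Batch-wise monitoring:** a batch of $\nu\ge2$ fresh independent samples yields bin counts $y_1,\dots,y_K$. A test is *symmetric* if, given the partition, it depends on the batch only through the unordered counts. Both statistics used by Boracchi et al. (2018), Pearson and total variation, give symmetric tests when the target probabilities are $1/K$. The *Pearson test* rejects when $\sum_k(y_k-\nu/K)^2$ exceeds the $(1-\alpha)$-quantile of its null law. FPR and power are averaged over the partition and the batch.

**Goal:** we first ask whether $\sum_k|q_k-p_k|$ approaches $\|\phi_1-\phi_0\|_1$ as $K$ grows. We then fix $0<s<1$ and let $\mathcal C(\delta)$ be the class of pairs $(\phi_0,\phi_1)$ supported in $[0,1]^d$ with

$$\phi_1=f\phi_0,\qquad |f(x)-f(x')|\le|x-x'|^s,\qquad \|\phi_1-\phi_0\|_1\ge\delta .$$

We seek the smallest $\delta$ at which all these changes can be detected.

## 3. Axis-Aligned and Isotropic QuantTree

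**Algorithm 1** QuantTree with direction law $\sigma$

```
Input: training set TR; integers K and L; a law σ on unit vectors.
1: Draw θ_1, ..., θ_K independently from σ.
2: for k = 1, ..., K-1 do
3:     Let z_k be the L-th largest value of <θ_k, x> over the points left in TR.
4:     Delete from TR the L points with <θ_k, x> ≥ z_k.
5: end for
```

The original algorithm, which we call *axis-aligned*, takes $\sigma$ uniform on $\Sigma=\{\pm e_1,\dots,\pm e_d\}$. We call the algorithm *isotropic* when $\sigma$ is uniform on the sphere. Both are calibrated, and so is any variant that chooses $\theta_k$ from the earlier cuts and independent randomness (Tukey, 1947; Fraser, 1953). Taking $N=KL-1$ rather than $KL$ only makes the last bin exchangeable with the others.

### 3.1. Blind Spots

**Theorem 1.** *For every $\phi_0$ there is a partition $\{A_\theta\}_{\theta\in\Sigma}$ of $\mathbb R^d$ such that the following hold for the axis-aligned QuantTree, uniformly in $L$. Put $\xi(x)=(\theta,\langle\theta,x\rangle)$ for $x\in A_\theta$.*

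*(a) If $P_1\ll P_0$, then as $K\to\infty$, $\sum_k|q_k-p_k|$ converges in probability to the $L^1$ distance between the laws of $\xi$ under $P_0$ and $P_1$.*

*(b) For every $\eta>0$ there are a density $\phi_1$ with $\|\phi_1-\phi_0\|_1\ge2-\eta$ and constants $c,C>0$ such that, for all $K$,*
$$\Pr(q_k=p_k\text{ for every }k)\ge1-Ce^{-cK}.$$

Against the change in (b), any test of level $\alpha$ that observes only bin labels has power at most $\alpha+Ce^{-cK}$, however long it monitors the stream.

### 3.2. Resolution

Let $\ell_k$ and $v_k$ be the diameter and volume of $S_k\cap[0,1]^d$, both zero if this set is empty.

**Theorem 2.** *There is $C=C(d)$ such that, for every $r>0$:*

*(a) Every peeling satisfies $\ \sum_{k:\,\ell_k\le r}v_k\le C\,(Kr^{d+1})^{(d-1)/d}$.*

*(b) If each $\theta_k$ is uniform on the sphere and independent of the earlier cuts, then, however the levels are chosen,*
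$$\frac1K\,\mathbb E\,\#\{k:\ell_k>r\}\le \frac{C\,K^{-1/(d+1)}}{r}.$$

*(c) For the isotropic QuantTree and any densities $\phi_0,\phi_1$ on $\mathbb R^d$, $\ \sum_k|q_k-p_k|\to\|\phi_1-\phi_0\|_1$ in probability as $K\to\infty$.*

Thus bins much smaller than $K^{-1/(d+1)}$ can never fill a fixed share of the cube, while random directions leave few bins much larger than this.

### 3.3. Detection Rate

**Theorem 3.** *Let $\delta_\nu=\nu^{-2s/(4s+d+1)}$ and $\alpha,\beta\in(0,1)$.*

*(a) Run the isotropic QuantTree with $K=\lceil\nu^{2(d+1)/(4s+d+1)}\rceil$ and $L\ge\delta_\nu^{-2}$. Its Pearson test has power at least $1-\beta$ throughout $\mathcal C(C\delta_\nu)$, where $C=C(d,s,\alpha,\beta)$.*

*(b) Let $d\ge3$ and let $\phi_0$ be uniform on $[0,1]^d$. Take any $K$ and $L$, any calibrated peeling, and any symmetric test with FPR at most $\alpha$. For every $a\in(0,1]$ there is $\phi_1$ with $(\phi_0,\phi_1)\in\mathcal C(ca\delta_\nu)$ against which the power is at most*
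$$\alpha+C\big(a^2+\nu/\sqrt N\big),$$
*where $c,C>0$ depend only on $d$.*

Part (a) needs only $o(\nu^2)$ training points. Hence $\delta_\nu$ is the exact rate when $d\ge3$ and $N/\nu^2\to\infty$. Part (b) allows the directions to be designed with full knowledge of $\phi_0$.

### 3.4. Computational Remarks

The isotropic variant replaces each comparison of one coordinate by an inner product, which costs a factor of at most $O(d)$. Its counts have the same null law as those of the axis-aligned tree with the same $K$ and $L$, so the thresholds need not be recomputed.

## 4. Theoretical Analysis

### 4.1. The Axis-Aligned Limit

We record for each training point the time and direction of its removal. A law $\gamma$ of a triple $(X,T,\Theta)$ is *stable* if $X\sim\phi_0$, the pair $(T,\Theta)$ is uniform on $[0,1]\times\Sigma$, and no two points $(x,t,\theta)$, $(\tilde x,\tilde t,\tilde\theta)$ of its support satisfy

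$$t<\tilde t\quad\text{and}\quad\langle\theta,\tilde x\rangle>\langle\theta,x\rangle.\tag{2}$$

**Proposition 1.** *There is at most one stable law, and under it $\Theta$ is a function of $X$.*

*Proof.* For a stable $\gamma$ and $t<1$, define
$$h_t(\theta)=\sup\{\langle\theta,x\rangle:(x,u,\vartheta)\in\operatorname{supp}\gamma,\ u>t\},$$
and let $C_t$ be the box $\{x:\langle\theta,x\rangle\le h_t(\theta)\ \forall\theta\in\Sigma\}$. Every support point with $t<1$ has $h_t(\theta)\le\langle\theta,x\rangle\le h_u(\theta)$ for all $u<t$. Monotone functions have countably many jumps, so $\langle\Theta,X\rangle=h_T(\Theta)$ almost surely.

If $T>t$ then $X\in C_t$, and if $T\le t$ then $X\notin\operatorname{int}C_t$. Since $\partial C_t$ is null, for each $t$ we have, almost surely,

$$\{T>t\}=\{X\in C_t\}=\{X\in\operatorname{int}C_t\}.\tag{3}$$

Let $\gamma'$ be a second stable law, possibly equal to $\gamma$. Realize the two as $(X,T,\Theta)$ and $(X,T',\Theta')$, conditionally independent given $X$. Let $M(t,u)$ be the fraction of $\theta\in\Sigma$ with $h_t(\theta)>h'_u(\theta)$, and put $\omega(t,u)=2-t-u\ge0$. By (3),

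$$\int_0^1\omega M\,dt=\mathbb E\big[\omega(T,u)\mathbf 1\{\langle\Theta,X\rangle>h'_u(\Theta)\}\big]\le\mathbb E\big[\omega(T,u)\mathbf 1\{T'\le u\}\big],$$

$$\int_0^1\omega(1-M)\,du=\mathbb E\big[\omega(t,T')\mathbf 1\{\langle\Theta',X\rangle\ge h_t(\Theta')\}\big]\le\mathbb E\big[\omega(t,T')\mathbf 1\{T\le t\}\big].$$

Integrate in the remaining variable and add. With the uniform variables $U=1-T$ and $U'=1-T'$, this gives
$$1\le\mathbb E\big[2UU'+\tfrac12(U^2+U'^2)\big]=1-\mathbb E(T-T')^2 .$$
Hence $T=T'$ almost surely.

Suppose that $\{\Theta=\theta,\Theta'=\vartheta\}$ has positive probability for some $\theta\ne\vartheta$. Draw two independent copies $(X,T)$ and $(\tilde X,\tilde T)$ conditioned on this event. Almost surely $T\neq\tilde T$. By the Lebesgue density theorem, $\tilde X-X$ lies with positive probability in the nonempty open cone $\{v:\langle\theta,v\rangle>0>\langle\vartheta,v\rangle\}$. On that event, $T<\tilde T$ contradicts the stability of $\gamma$, and $\tilde T<T$ contradicts that of $\gamma'$.

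So $\Theta=\Theta'$ almost surely. Conditional independence then makes $\Theta$ a function of $X$. □

For a run of the axis-aligned algorithm without ties, let $\Delta$ be the largest of three numbers: $1/K$, the Kolmogorov distance between the empirical law of $TR$ and $P_0$, and
$$\max_{k,\theta}\frac1K\Big|\#\{j\le k:\theta_j=\theta\}-\frac{k}{2d}\Big|.$$
The Kolmogorov distance exceeds $\epsilon$ with probability at most $C_de^{-c_dN\epsilon^2}$ (Kiefer & Wolfowitz, 1958). Together with Hoeffding's inequality and $N\ge K-1$, this gives, for each $\epsilon>0$ and constants depending on $d$ and $\epsilon$,

$$\Pr(\Delta>\epsilon)\le Ce^{-cK}.\tag{4}$$

Consider any sequence of runs with $\Delta\to0$, and the empirical laws of the triples $(x,k/K,\theta_k)$ for $x\in TR\cap S_k$. Their marginals converge to those required of a stable law. They contain no pair satisfying the open condition (2), so every weak limit point is stable.

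Therefore the stable law $\gamma$ exists, and by Proposition 1 the whole sequence converges to it. Let $A_\theta$ be the set of $x$ to which $\gamma$ assigns direction $\theta$. The portmanteau theorem gives the following fact.

> **(W)** If $O$ is open and $P_0(O\cap A_\theta)>0$, then in every run with $\Delta$ small enough, some point of $O$ lies in a bin of direction $\theta$.

Call a cube *good for $\theta$* if, in every run with $\Delta$ small enough, all its points lie in bins of direction $\theta$.

**Proposition 2.** *$P_0$-almost every point of $A_\theta$ lies in a dyadic cube that is good for $\theta$.*

*Proof.* Let $x_0$ be a density point of $A_\theta\cap\{\phi_0>0\}$. For a dyadic cube $B\ni x_0$ and $\vartheta\in\Sigma\setminus\{\theta\}$, set
$$O_\vartheta=\Big\{x:\langle\theta,x\rangle<\inf_B\langle\theta,\cdot\rangle,\ \ \langle\vartheta,x\rangle>\sup_B\langle\vartheta,\cdot\rangle\Big\}.$$
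As $B$ shrinks, $O_\vartheta$ increases to a nonempty open cone with apex $x_0$. So we can fix $B$ such that $P_0(O_\vartheta\cap A_\theta)>0$ for all $\vartheta\neq\theta$.

Let $\Delta$ be small enough for (W) to apply to all these sets. Suppose $y\in B$ lies in a bin $S_k$ of direction $\vartheta\ne\theta$. Take $x\in O_\vartheta$ in a bin $S_j$ of direction $\theta$. Since $\langle\theta,y\rangle>\langle\theta,x\rangle\ge z_j$, we have $k\le j$. Since $\langle\vartheta,x\rangle>\langle\vartheta,y\rangle\ge z_k$, we have $j\le k$. This is impossible, because the two bins have different directions. □

*Proof of Theorem 1.* Fix $\epsilon>0$. By Proposition 2 there are finitely many disjoint good dyadic cubes whose union $G$ has $P_0(G)\ge1-\epsilon$. Let $G_\theta$ be the union of those good for $\theta$. By (W), $G_\theta\subset A_\theta$ up to a $P_0$-null set.

By (4), with probability at least $1-Ce^{-cK}$, the bin of every $y\in G_\theta$ is the first $k$ with $\theta_k=\theta$ and $\langle\theta,y\rangle\ge z_k$. In that case

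$$S_k\cap G=\{y\in G_{\theta_k}:\langle\theta_k,y\rangle\in I_k\},\tag{5}$$

where the intervals $I_k$ sharing a direction are disjoint.

*(a)* Let $\mu_0,\mu_1$ be the images under $\xi$ of $P_0,P_1$ restricted to $G$. They live on $2d$ lines, $\mu_0$ has no atoms, and $\mu_1\ll\mu_0$. By (5), $\sum_k|P_1(S_k\cap G)-P_0(S_k\cap G)|$ is their $L^1$ distance after binning into the intervals $I_k$.

These intervals have $\mu_0$-mass at most $\max_kp_k$, which tends to zero in probability by (1). After each line is reparametrized by the distribution function of $\mu_0$, their lengths tend to zero. So the binned distance converges to $\|\mu_1-\mu_0\|_1$. Removing the restriction to $G$ alters each distance by at most $P_0(G^c)+P_1(G^c)$, which vanishes with $\epsilon$.

*(b)* Define a map $\Lambda$ that is the identity outside $G$. On each cube of $G_\theta$, let it contract one coordinate orthogonal to $\theta$ towards the centre of the cube by a factor $\lambda>0$. Let $\phi_1$ be the density of $\Lambda(X)$ for $X\sim\phi_0$.

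When (5) holds, $x$ and $\Lambda(x)$ always share a bin, so $q_k=p_k$ for all $k$. On the other hand, $P_1(\Lambda(G))\ge1-\epsilon$, and $P_0(\Lambda(G))\le\epsilon$ for small $\lambda$. Take $\epsilon=\eta/4$. □

### 4.2. The Mean Width Budget

In this subsection constants depend only on $d$. For a nonempty compact convex $D\subset[0,1]^d$, define
$$h_D(\zeta)=\max_{x\in D}\langle\zeta,x\rangle,\qquad \Psi(D)=\int_{|\zeta|\le2}h_D(\zeta)\,d\zeta .$$
The functional $\Psi$ is a multiple of the mean width, so it is monotone and $0\le\Psi\le C$. The cap of height $H$ in direction $\theta$ is
$$D(\theta,H)=\{x\in D:\langle\theta,x\rangle\ge h_D(\theta)-H\}.$$

The *thickness* $w$ of a convex body $S$ is its least width. By John's ellipsoid theorem, $S$ lies in a rectangular box with sides $a_1,\dots,a_d$ satisfying

$$a_i\ge w,\qquad a_1\cdots a_d\le C|S|.\tag{6}$$

**Proposition 3.** *Let $S=D(\theta,H)$ with $H>0$, and let $D'$ be a nonempty compact convex subset of $D\cap\{\langle\theta,\cdot\rangle\le h_D(\theta)-H\}$.*

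*(i) If $|S|>0$ and $S$ has thickness $w$, then $\Psi(D)-\Psi(D')\ge c\,w^{d+1}/|S|$.*

*(ii) If $\operatorname{diam}S\le r$ and $H\le r$, then $\Psi(D)-\Psi(D')\ge c\,H^d/r^{d-1}$.*

*Proof.* Call a vector $u$ *admissible* if $|\langle u,x-x'\rangle|\le H/2$ for all $x,x'\in S$. Let $x$ maximize $\langle\theta,\cdot\rangle$ on $D$, and let $y\in D'$. The segment $[x,y]$ contains a point $x'\in S$ with $\langle\theta,x-x'\rangle=H$, and $x-y=\lambda(x-x')$ for some $\lambda\ge1$. Hence $\langle\theta+u,x-y\rangle\ge H/2$ for admissible $u$, and so

$$h_D(\theta+u)-h_{D'}(\theta+u)\ge H/2 .\tag{7}$$

For (i), note that $w\le H$. In the coordinates of the box (6), every $u$ with $|u_i|\le w/(2da_i)$ is admissible and has norm at most $1/2$. These vectors fill a volume $(w/d)^d/\prod_ia_i\ge c\,w^d/|S|$. Integrating (7) gives the claim.

For (ii), every $u\perp\theta$ with $|u|\le H/(2r)$ is admissible. By homogeneity, $h_D-h_{D'}\ge H/4$ at all points $\lambda(\theta+u)$ with $1/2\le\lambda\le1$. These points fill a volume of at least $c(H/r)^{d-1}$. □

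For a peeling, put $D_0=[0,1]^d$ and $D_k=D_{k-1}\cap\{\langle\theta_k,\cdot\rangle\le z_k\}$. Let $w_k$ be the thickness of $S_k\cap D_0$, with $w_k=0$ if $v_k=0$. The next proposition says that peeled bins must be thin.

**Proposition 4.** *Every peeling satisfies $\ \sum_{k:\,v_k>0}w_k^{d+1}/v_k\le C$.*

*Proof.* If $v_k>0$ and $D_k\ne\emptyset$, the closure of $S_k\cap D_0$ is a cap of $D_{k-1}$. Proposition 3(i) bounds the $k$-th term by $C(\Psi(D_{k-1})-\Psi(D_k))$, and these bounds telescope. At most one index has $v_k>0$ and $D_k=\emptyset$. Its term is at most $Cw_k\le C$ by (6). □

**Proposition 5.** *If $\theta$ is uniform on the sphere, then $\Pr(\operatorname{diam}D(\theta,H)>r)\le CH/r^2$.*

*Proof.* Put $b=3\sqrt d\,H/r$ and
$$g_i(\zeta)=h_D(\zeta+be_i)+h_D(\zeta-be_i)-2h_D(\zeta)\ge0 .$$
Along any line parallel to $e_i$, the convex function $h_D$ has slopes in $[0,1]$. So the integral of $g_i$ along that line is at most $b^2$, and $\int_{|\zeta|\le1}\sum_ig_i\le Cb^2$.

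If the cap has diameter greater than $r$, it contains points $x,x'$ with $x_i-x'_i\ge r/\sqrt d$ for some $i$. For $\zeta=\lambda\theta$ with $0<\lambda\le1$, we then have
$$g_i(\zeta)\ge\langle\zeta+be_i,x\rangle+\langle\zeta-be_i,x'\rangle-2h_D(\zeta)\ge br/\sqrt d-2H=H .$$
Markov's inequality on the unit ball bounds the probability by $Cb^2/H$. □

*Proof of Theorem 2.* *(a)* If $\ell_k\le r$, then $v_k\le w_kr^{d-1}$. Proposition 4 therefore gives $\sum_{\ell_k\le r}v_k^d\le Cr^{(d-1)(d+1)}$. The claim follows by Hölder's inequality.

*(b)* We may assume $r\le\sqrt d$. Set $H=rK^{-1/(d+1)}$. Call step $k$ *unlucky* if $D_{k-1}\neq\emptyset$ and the cap $D_{k-1}(\theta_k,H)$ has diameter greater than $r$. Since $\theta_k$ is independent of $D_{k-1}$, Proposition 5 bounds the expected number of unlucky steps by $CKH/r^2$.

If $\ell_k>r$ at any other step, the cut must be deeper than $H$. Then either $D_k$ is empty, which happens once, or $\Psi$ drops by at least $cH^d/r^{d-1}$, by Proposition 3(ii). Hence
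$$\mathbb E\,\#\{k:\ell_k>r\}\le \frac{CKH}{r^2}+1+\frac{Cr^{d-1}}{H^d}\le \frac{C'K^{d/(d+1)}}{r}.$$

*(c)* Binning cannot increase the $L^1$ distance, so only a lower bound is needed. Fix $\epsilon>0$. After translating and rescaling, both laws give mass at least $1-\epsilon$ to $[0,1]^d$. Choose a compact $A\subset[0,1]^d$ with
$$P_0(A)-P_1(A)\ge\tfrac12\|\phi_1-\phi_0\|_1-2\epsilon,$$
and choose $r$ so that the $r$-neighbourhood of $A$ has $P_1$-mass at most $P_1(A)+\epsilon$.

The bins with $\ell_k\le r$ that meet $A$ have total $P_1$-mass at most $P_1(A)+2\epsilon$. Their total $P_0$-mass is at least $P_0(A)-\sum_{\ell_k>r}p_k$. The last sum tends to zero in mean, by Cauchy–Schwarz, (1) and part (b). □

### 4.3. Power

The upper bound uses the usual second-moment analysis of the Pearson statistic, with the calibration noise included.

**Proposition 6.** *Suppose that a calibrated partition satisfies*
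$$\frac1K\,\mathbb E\sum_k\ell_k^s\le\delta_0,\qquad \frac1L\le\delta_0^2,\qquad \frac{\sqrt K}{\nu}\le\delta_0^2 .$$
*Then its Pearson test has power at least $1-\beta$ whenever $(\phi_0,\phi_1)\in\mathcal C(C\delta_0)$, where $C=C(d,\alpha,\beta)$.*

*Proof.* We may assume $\delta_0\le1$, since otherwise the class is empty for $C\ge2$. The Pearson statistic is an increasing affine function of
$$V=\frac{K}{\nu(\nu-1)}\sum_ky_k(y_k-1)-1 .$$
Given the partition, $V$ has mean $\chi=K\sum_k(q_k-1/K)^2$. Write $\chi=x\delta_0^2$. The variance formula for U-statistics, together with $q_k\le1/K+\sqrt{\chi/K}$, bounds its conditional variance by

$$\frac{4K^2}{\nu^2}\sum_kq_k^2+\frac{4K^2}{\nu}\sum_kq_k\Big(q_k-\frac1K\Big)^2\le\frac{4K(1+\chi)}{\nu^2}+\frac{4\chi+4\sqrt K\chi^{3/2}}{\nu}\le C\delta_0^4(1+x^{3/2}).\tag{8}$$

Under the null hypothesis $q=p$, and (1) gives $\mathbb Ex\le1$. By Markov's inequality, (8) and Chebyshev's inequality, the threshold for $V$ is at most $C_\alpha\delta_0^2$.

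Now let $\|\phi_1-\phi_0\|_1\ge2\lambda\delta_0$ with $\lambda\ge1$, and put $R=\sum_k|p_k-1/K|$. Then $\mathbb ER\le\delta_0$ by (1). On $S_k\cap[0,1]^d$ the function $f$ is within $\ell_k^s$ of its average $q_k/p_k$. Therefore
$$\sqrt\chi\ge\sum_k|q_k-p_k|-R\ge2\lambda\delta_0-\sum_kp_k\ell_k^s-R\ge2\lambda\delta_0-\frac1K\sum_k\ell_k^s-(1+\sqrt d)R .$$
So $x\ge\lambda^2$ with probability at least $1-C/\lambda$. On this event, (8) gives $V\ge\lambda^2\delta_0^2/2$ with conditional probability at least $1-C/\lambda$. Taking $\lambda$ large completes the proof. □

The lower bound needs a limit on what unordered counts reveal. For a probability vector $q$, define
$$\Phi(q)=\nu^2K^2\sum_k(q_k-1/K)^4 .$$

**Proposition 7.** *The rejection probabilities of a symmetric test under bin probabilities $q$ and under uniform bin probabilities differ by at most $2\sqrt{\Phi(q)}$.*

*Proof.* We may assume $\Phi=\Phi(q)\le1/4$. Put $b_k=\sqrt{\nu K}\,(q_k-1/K)$, so that $\sum_kb_k=0$, $\sum_kb_k^4=\Phi$ and $|2b_jb_k|\le1$.

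Permuting $q$ by a uniformly random permutation $\pi$ does not affect the test. The $\chi^2$-divergence of the resulting law of the $\nu$ labels from the uniform law satisfies
$$1+\chi^2=\mathbb E\Big(K\sum_kq_kq_{\pi(k)}\Big)^\nu\le\mathbb E\prod_ke^{b_kb_{\pi(k)}} .$$
Carlen, Lieb & Loss (2006) proved that nonnegative functions $g_1,\dots,g_K$ on $\{1,\dots,K\}$ satisfy
$$\mathbb E\prod_kg_k(\pi(k))\le\prod_k\Big(\frac1K\sum_jg_k(j)^2\Big)^{1/2}.$$
Using this and $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$1+\chi^2\le\prod_k\Big(1+\frac{4b_k^2}{K}\sum_jb_j^2\Big)^{1/2}\le\exp\Big(\frac2K\Big(\sum_kb_k^2\Big)^2\Big)\le e^{2\Phi}\le1+4\Phi .$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le\sqrt\Phi$. □

*Proof of Theorem 3.* *(a)* Since $s<1$, Theorem 2(b) gives
$$\frac1K\,\mathbb E\sum_k\ell_k^s\le\int_0^\infty sr^{s-1}\min\Big(1,\frac{CK^{-1/(d+1)}}r\Big)dr\le C'K^{-s/(d+1)}\le C'\delta_\nu .$$
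Also $\sqrt K/\nu\le2\delta_\nu^2$. Proposition 6 applies with $\delta_0$ a constant multiple of $\delta_\nu$.

*(b)* We first construct the changes. Let $r=1/\lceil\nu^{2/(4s+d+1)}\rceil$, and tile the unit cube by the cubes $B_i=r(i+[0,1]^d)$. Fix a nonzero 1-Lipschitz function $\psi$ on $\mathbb R^d$, supported in $[0,1]^d$, with $|\psi|\le1/2$ and $\int\psi=0$. For independent random signs $\varepsilon_i$, also independent of the peeling, put
$$\phi_1(x)=1+ar^s\sum_i\varepsilon_i\,\psi(x/r-i),\qquad x\in[0,1]^d .$$
This density has increments at most $r^s\min(1,|x-x'|/r)\le|x-x'|^s$, and $\|\phi_1-\phi_0\|_1=ar^s\|\psi\|_1$. So every choice of signs gives a pair in $\mathcal C(ca\delta_\nu)$.

Next we bound what the bins retain. Given the peeling, $q_k-p_k$ is a Rademacher sum with coefficients at most $ar^s|S_k\cap B_i|$ in absolute value. Moreover,
$$\sum_i|S_k\cap B_i|=p_k=v_k,\qquad |S_k\cap B_i|\le\min(p_k,\,Cw_kr^{d-1}).$$
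The fourth moment of a Rademacher sum is at most three times its squared variance. Hence

$$\mathbb E_\varepsilon\sum_k(q_k-p_k)^4\le Ca^4r^{4s}\min\Big(\sum_kp_k^4,\ \ r^{2d-2}\sum_kw_k^2p_k^2\Big).\tag{9}$$

The peeling structure enters through Proposition 4. With Hölder's inequality it gives
$$\sum_kw_k^2p_k^2=\sum_k\Big(\frac{w_k^{d+1}}{p_k}\Big)^{\frac2{d+1}}p_k^{\frac{2d+4}{d+1}}\le C\Big(\sum_kp_k^{\frac{2d+4}{d-1}}\Big)^{\frac{d-1}{d+1}} .$$
By Jensen's inequality and (1), the right side has expectation at most $CK^{-(d+5)/(d+1)}$. Averaging (9) over the peeling yields

$$K^2\,\mathbb E\sum_k(q_k-p_k)^4\le Ca^4r^{4s}\min\big(K^{-1},\ r^{2d-2}K^{(d-3)/(d+1)}\big)\le Ca^4r^{4s+d+1}.\tag{10}$$

For the last step, use the first term of the minimum when $K\ge r^{-(d+1)}$. Otherwise use the second term and $d\ge3$.

Finally, (1) gives $\mathbb E\Phi(p)\le C\nu^2/(KL^2)\le C\nu^2/N$. Since $\nu^2r^{4s+d+1}\le1$, (10) and $(x+y)^4\le8x^4+8y^4$ give
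$$\mathbb E\Phi(q)\le C(a^4+\nu^2/N).$$
Apply Proposition 7 to $p$ and to $q$, conditionally on the peeling and the signs. The power, averaged over the signs, exceeds the FPR by at most
$$2\sqrt{\mathbb E\Phi(p)}+2\sqrt{\mathbb E\Phi(q)}\le C\big(a^2+\nu/\sqrt N\big).$$
Some fixed choice of signs has power no larger than this average. □

## 5. Examples

**Independent coordinates.** Let $\phi_0$ have independent coordinates with distribution functions $F_i$, and put $u_i=2F_i(X_i)-1$. Take $T=1-\|u\|_\infty^d$, and let $\Theta$ be the signed axis of the largest $|u_i|$. This law is stable. By Theorem 1, a fine axis-aligned QuantTree therefore retains only which coordinate of a sample is most extreme, and the value of that coordinate.

**Correlation changes.** Let $\phi_0$ be standard Gaussian, and let the first two coordinates acquire a small correlation $\varrho$. Then $\phi_1=(1+\varrho x_1x_2)\phi_0+O(\varrho^2)$ in $L^1$, and $\mathbb E[X_1X_2\mid\xi(X)]=0$ by symmetry. The change has size of order $|\varrho|$, but the limiting distance between the axis-aligned histograms is $O(\varrho^2)$.

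**Forests.** The map $\Lambda$ in the proof of Theorem 1(b) does not depend on the tree. By a union bound, the same change is invisible to the joint bin labels of $e^{o(K)}$ axis-aligned trees, with probability tending to one.

**Balanced trees.** Let $K=m^d$. Split the first coordinate at order statistics into $m$ parts, split each part along the second coordinate, and continue in this way (Gessaman, 1970). With equally spaced order statistics the partition is calibrated, and $K^{-1}\sum_k\ell_k\le d/m$. For $m=\lceil\nu^{2/(4s+d)}\rceil$ and $L\ge\nu^{4s/(4s+d)}$, Proposition 6 gives the classical rate $\nu^{-2s/(4s+d)}$. The extra dimension in Theorem 3 is therefore due to peeling, and not to distribution-free calibration.

## 6. Conclusions

Histograms with identical null laws can have very different power. Axis-aligned peeling misses some nearly singular changes altogether. Isotropic peeling preserves every change in the limit and attains the rate of dimension $d+1$. For $d\ge3$ and ample training data, no calibrated peeling with a symmetric statistic improves on it.

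Our lower bound does not cover curved cuts, such as those of Kernel QuantTree, or statistics that pool neighbouring bins using their positions. The exact detection rate remains open for $d=2$, for $s\ge1$, and for training sets of size $O(\nu^2)$.

## References

Acharya, J., Canonne, C. L., and Tyagi, H. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

Anderson, T. W. Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis*, 1966.

Arya, S., da Fonseca, G. D., and Mount, D. M. Polytope approximation and the Mahler volume. In *SODA*, 2012.

Balakrishnan, S. and Wasserman, L. Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates. *Annals of Statistics*, 2019.

Bárány, I. and Larman, D. G. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

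Bettinger, J., Portier, F., and Saumard, A. Revisiting local regression: Shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

Bogachev, V. I. and Kolesnikov, A. V. Mass transport generated by a flow of Gauss maps. *Journal of Functional Analysis*, 2009.

Boracchi, G., Carrera, D., Cervellera, C., and Macciò, D. QuantTree: Histograms for change detection in multivariate data streams. In *ICML*, 2018.

Carlen, E., Lieb, E. H., and Loss, M. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 2006.

Che, Y.-K. and Kojima, F. Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica*, 2010.

Fraser, D. A. S. Nonparametric tolerance regions. *Annals of Mathematical Statistics*, 1953.

Frittoli, L., Carrera, D., and Boracchi, G. Nonparametric and online change detection in multivariate datastreams using QuantTree. *IEEE Transactions on Knowledge and Data Engineering*, 2023.

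Gessaman, M. P. A consistent nonparametric multivariate density estimator based on statistically equivalent blocks. *Annals of Mathematical Statistics*, 1970.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. Preprint, 2024.

Holcombe, C. The building blocks of classical nonparametric two-sample testing procedures: Statistically equivalent blocks. arXiv:2501.10844, 2025.

Ingster, Yu. I. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 1987.

Kiefer, J. and Wolfowitz, J. On the deviations of the empiric distribution function of vector chance variables. *Transactions of the AMS*, 1958.

Lugosi, G. and Nobel, A. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 1996.

Rieffel, M. A. Dentable subsets of Banach spaces, with application to a Radon–Nikodym theorem. In *Functional Analysis*, 1967.

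Stucchi, D., Rizzo, P., Folloni, N., and Boracchi, G. Kernel QuantTree. In *ICML*, 2023.

Tukey, J. W. Non-parametric estimation II: Statistically equivalent blocks and tolerance regions, the continuous case. *Annals of Mathematical Statistics*, 1947.

Valiant, P. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.

Xu, Y. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.
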